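\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Stationarity-Based Regret for Time-Varying Composite Optimization:
One Gradient Call versus Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the dimension-free minimax value of the
cumulative proximal-gradient residual in time-varying composite optimization.
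For $T$ rounds and gradient variation of order $T^\alpha$, Hallak obtained regret
$O(T^{(1+\alpha)/2})$ with one gradient per round, and regret $O(T^\alpha)$ with
$O(T^{3-2\alpha})$ gradients in total. We replace both guarantees by tight ones.
Let $\Lambda\in[1,T]$ be the normalized variation, and let $\rho\in[0,1]$ be the ratio of the
weak-convexity modulus to the smoothness constant. With one gradient per round, taken at the
played point, the minimax regret has order $\rho^{1/6}\sqrt{T\Lambda}+T^{2/5}\Lambda^{3/5}$.
With $K\ge2$ gradients per round it has order
$\Lambda+\rho^{1/4}\sqrt{T\Lambda/K}+T^{1/3}(\Lambda/K)^{2/3}$.
In particular, regret $O(T^\alpha)$ on general nonconvex losses costs $\Theta(T^{2-\alpha})$
gradients, and on convex losses a second call per round changes the optimal exponent.
The upper bounds are attained by momentum methods that do not know $\Lambda$.
The lower bounds hold for randomized learners and oblivious loss sequences.
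\end{abstract}

\noindent\textbf{Keywords:} composite optimization, online, local regret, weak convexity,
momentum, oracle complexity

\section{Introduction}

\subsection{The Time-Varying Composite Model}

In each round $t=1,\dots,T$, a learner commits to a point $x_t$ before seeing the objective
\[
F_t(x)=f_t(x)+g(x),\qquad x\in\R^n .
\]
We work in the framework of Hallak \cite{H26}, under the following standing assumptions.
\begin{itemize}
\item The known function $g$ is convex and Lipschitz on its domain $\C$, which is a compact
convex set of diameter $D$.
\item Each $\nabla f_t$ is $L$-Lipschitz on $\C$.
\item Each $f_t+\frac{\rho L}{2}\|\cdot\|^2$ is convex on $\C$, where $\rho\in[0,1]$.
\end{itemize}
For $\rho=1$ the third condition follows from the second, so $\rho=1$ covers the general
nonconvex model of \cite{H26}. The value $\rho=0$ describes convex losses.

\paragraph{Local regret and variability budget.}
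Write $\mathcal P_\eta(x;d)=\eta^{-1}\bigl(x-\prox_{\eta g}(x-\eta d)\bigr)$ and
$G_t(x)=\|\mathcal P_{1/L}(x;\nabla f_t(x))\|$. The local regret and the gradient variation are
\[
\Reg(T)=\sum_{t=1}^T G_t(x_t),\qquad
\V(T)=\sum_{t=1}^{T-1}\sup_{x\in\C}\|\nabla f_{t+1}(x)-\nabla f_t(x)\| .
\]
A smaller residual stepsize $\eta$, as allowed in \cite{H26}, is covered by taking $L=1/\eta$.
A loss sequence \emph{has budget $\Lambda$} if $\V(T)\le\Lambda LD$.

\paragraph{Oracle model.}
A \emph{$K$-call learner} plays $x_t\in\C$, receives $\nabla f_t(x_t)$, and may then query
$\nabla f_t$ at $K-1$ further points of $\C$. The case $K=1$ is the single-call regime of
\cite{H26}. Its distinctive feature is that every point used for learning is also charged in
the regret.

\subsection{Contribution and Main Results}

Define
\begin{align*}
\Phi_1(\Lambda)&=\rho^{1/6}\sqrt{T\Lambda}+T^{2/5}\Lambda^{3/5},\\
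\Phi_K(\Lambda)&=\Lambda+\rho^{1/4}\sqrt{T\Lambda/K}+T^{1/3}(\Lambda/K)^{2/3}
\qquad(K\ge2).
\end{align*}

\begin{theorem}[Minimax local regret]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all integers
$T,K\ge1$, all $L,D>0$ and all $\rho\in[0,1]$.
\begin{enumerate}
\item[(a)] There is a deterministic $K$-call learner, which is not given $\Lambda$, such that
$\Reg(T)\le C\,LD\,\Phi_K(\Lambda)$ for every $\Lambda\ge1$ and every loss sequence with
budget $\Lambda$.
\item[(b)] Let $1\le\Lambda\le T$, and let $g$ be the indicator of a Euclidean ball of
diameter $D$ in sufficiently high dimension. For every randomized $K$-call learner there is a
fixed loss sequence with budget $\Lambda$ on which $\E\Reg(T)\ge c\,LD\,\Phi_K(\Lambda)$.
\end{enumerate}
Part (b) remains true if calls also return function values. For $K\ge2$ it remains true if the
learner may distribute $KT$ calls adaptively over the rounds and may query past losses.
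\end{theorem}

The table compares the theorem with \cite[Theorems 3.1--3.3]{H26} when $\Lambda=T^\alpha$ and
$0<\alpha<1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Quantity & Losses & \cite{H26} & Theorem~\ref{thm:main}\\
\hline
Total calls for regret $O(T^\alpha)$ & nonconvex & $O(T^{3-2\alpha})$ & $\Theta(T^{2-\alpha})$\\
Total calls for regret $O(T^\alpha)$ & convex & $O(T^{3-2\alpha})$ & $\Theta(T^{(3-\alpha)/2})$\\
Regret, one call per round & nonconvex & $O(T^{(1+\alpha)/2})$ & $\Theta(T^{(1+\alpha)/2})$\\
Regret, one call per round & convex & $O(T^{(1+\alpha)/2})$ & $\Theta(T^{(2+3\alpha)/5})$\\
Regret, two calls per round & convex & $O(T^{(1+\alpha)/2})$ & $\Theta(T^{(1+2\alpha)/3})$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item \textbf{The optimal multi-call tradeoff.} With no additional assumption, the oracle cost
of the nested method is reduced by the factor $T^{1-\alpha}$, and no further reduction is
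possible.
\item \textbf{A sharper single-call guarantee.} Since $\Phi_1(\Lambda)\le2\sqrt{T\Lambda}$ for
$\Lambda\le T$, the order of our bound is never worse than that of \cite{H26}. It improves as
the negative curvature decreases, and it has the convex order once $\rho\le(\Lambda/T)^{3/5}$.
\item \textbf{A separation between one call and two.} On convex losses the optimal average
residual has order $(\Lambda/T)^{3/5}$ with one call and $(\Lambda/T)^{2/3}$ with two.
The curvature factor changes as well, from $\rho^{1/6}$ to $\rho^{1/4}$.
\end{itemize}

\subsection{Related Work}

\paragraph{Stationarity in changing environments.}
Local regret was first defined through sliding-window averages \cite{HSZ17,HMC21}. The
instantaneous measure used here, and the question of how it depends on oracle access, come
from \cite{H26}. The lower bound there shows that linear regret is unavoidable without a
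variation budget. For unconstrained losses sampled with period $h$, Iwakiri et al.\
\cite{IKIT24} bound the average gradient norm of gradient descent by $O(\sqrt h)$. They improve
this under an extra condition that relates the time derivative to the gradient.

\paragraph{Acceleration in time-varying convex optimization.}
Madden, Becker and Dall'Anese \cite{MBD21} give upper and lower bounds for tracking strongly
convex minimizers. Closest to our methods is the work of Kamijima, Marumo and Takeda
\cite{KMT26}. For convex losses whose values drift by at most $\delta$ per round, they obtain
an asymptotic \emph{value gap} of $O((\delta/K)^{2/3}+\delta)$ with $K$ steps per round. The
exponent $2/3$ therefore already appears there, for a different measure. Converting a value
gap into a residual costs a square root, so their bound does not imply ours.

\paragraph{Small gradients in static problems.}
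Our basic step is that of \cite{N83,BT09}, with the extrapolated point projected as in
\cite{MS13}. The decreasing momentum in Section~\ref{sec:multi} follows the idea of OGM-G and
FISTA-G \cite{KF21,LPR21}. The dependence of $\Phi_K$ on $\rho$ for $K\ge2$ parallels the
static complexity of weakly convex problems; see \cite{LOZ23}. Our lower bounds use random
rotations \cite{WS16,CDHS1}, variants of the chains of Carmon et al.\ \cite{CDHS1,CDHS2}, and
a division into epochs as in \cite{BGZ15}.

\paragraph{Position of this paper.}
Two ingredients appear to be new. The first is a hard instance in which rapid learning forces
large gradients at the queried points (Section~\ref{sec:lb1}). The second is a potential that
controls the residuals at \emph{all} query points of a momentum method, under negative
curvature and arbitrarily uneven drift (Lemmas~\ref{lem:pot} and~\ref{lem:sums}).

\subsection{Mathematical Preliminaries and Notation}

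The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, $[s]_+=\max\{s,0\}$,
and $\Pi_\C$ is the projection onto $\C$. Rescaling the variable and the objective leaves
$\rho$, $\Lambda$ and $\Reg(T)/(LD)$ unchanged, so each proof may choose $L$ and $D$ freely.

The proximal operator is nonexpansive, and $\|\mathcal P_\eta(x;d)\|$ is nonincreasing in
$\eta$ \cite[Theorems 6.42 and 10.9]{B17}. For $x\in\C$, the definition of $G_t$ and
nonexpansivity give
\begin{equation}\label{eq:stab}
G_t(x)\le LD,\qquad |G_t(x)-G_s(x)|\le\|\nabla f_t(x)-\nabla f_s(x)\| .
\end{equation}
The next lemma lets the lower bounds work with gradients in place of residuals.

\begin{lemma}[Outward gradients]\label{lem:out}
Let $g$ be the indicator of a ball $\C$ centered at the origin. If
$\ip{\nabla f_t(x)}{x}\ge0$ on the boundary of $\C$, then $\|\nabla f_t(x)\|\le3G_t(x)$ on $\C$.
\end{lemma}

\begin{proof}
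Let $x^+=\Pi_\C(x-\nabla f_t(x)/L)$. Then $L(x-x^+)=\nabla f_t(x)+\nu x^+$, where $\nu\ge0$
and $\nu=0$ unless $x^+$ is on the boundary. Also
$\|\nabla f_t(x^+)-\nabla f_t(x)\|\le G_t(x)$. Hence
$\|\nabla f_t(x^+)\|\le\|\nabla f_t(x^+)+\nu x^+\|\le2G_t(x)$, and the claim follows.
\end{proof}

\section{Limits on the Local Regret}

This section proves Theorem~\ref{thm:main}(b). Throughout it, $h=T/\Lambda\ge1$, and $\chi$ is
a fixed nondecreasing $C^2$ function that equals $0$ on $(-\infty,\frac12]$ and $1$ on
$[1,\infty)$.

\subsection{Loss sequences with hidden directions}\label{sec:frame}

Given $A\ge1$, split the horizon into epochs of $\ell=\lceil h/A\rceil$ rounds, the last of
which may be shorter. Assign a group of $k$ vectors in $\R^n$ to each epoch, and draw all these
vectors together as a uniformly random orthonormal family. Let $\xi^e(x)\in\R^k$ be the
coordinates of $x$ along the group of epoch $e$. In every round $t$ of epoch $e$, the loss is
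\begin{equation}\label{eq:hard}
f_t(x)=H(\xi^e(x))+\sum_{e'}W(\xi^{e'}(x))+\frac\lambda2\|x\|^2 ,
\end{equation}
where $\lambda\in(0,1]$ and the sum runs over all epochs. The stiff part $W$ is thus constant
in time and uses none of the budget.

Both constructions below have the following properties. The function $W\ge0$ is convex and
$4A$-smooth, and it vanishes on a cube $[-\delta,\delta]^k$. The function $H$ is $C_0$-smooth
for an absolute constant $C_0$, and $\|\nabla H\|\le\Gamma$.

Let $\C$ be the centered ball of radius $\Gamma/\lambda$, and put $L=(C_0+5)A$. Then $f_t$ is
$L$-smooth. Lemma~\ref{lem:out} applies because $\ip{\nabla W(\xi)}{\xi}\ge0$. There are at
most $T/\ell\le\Lambda A$ changes of epoch, each with variation at most $2\Gamma\le D$, so the
sequence has budget $\Lambda$. Finally, the curvature assumption holds whenever
\begin{equation}\label{eq:curv}
H\text{ is linear}\qquad\text{or}\qquad\rho A\ge1 .
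\end{equation}

We track the learner's information by a growing set of \emph{disclosed} vectors. At the start
of an epoch, all earlier groups and a prescribed part of the current group are disclosed. At
each query, a \emph{disclosure rule} adds further vectors, whose indices depend only on the
disclosed set and on the disclosed coordinates of the query. A point is \emph{uninformed} if,
when it is submitted, its undisclosed coordinates all lie in $[-\delta,\delta]$.

The functions $H$ and $W$ will be explicit sums of terms. Call a rule \emph{valid} if, at every
uninformed query, each term involving a coordinate that remains undisclosed afterwards vanishes
together with its gradient.

\begin{lemma}[Hidden directions stay hidden]\label{lem:hide}
Fix a valid rule and a randomized learner making at most $KT$ calls to current or past losses.
If $n$ exceeds a threshold independent of the learner, then with probability at least
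$\frac12$ all played and queried points are uninformed.
\end{lemma}

\begin{proof}
Run the learner against a simulated oracle, which applies the rule and then answers after
dropping every term that involves an undisclosed coordinate. The history of this run depends
only on the learner's randomness and on the disclosed vectors. By induction, conditionally on
the history, the undisclosed vectors form a uniform orthonormal family in the orthogonal
complement of the disclosed ones.

Let $n_0$ be the total number of vectors. Each undisclosed coordinate of a submitted point has
conditional second moment at most $D^2/(n-n_0)$. By Markov's inequality and a union bound, some
point fails to be uninformed with probability at most
\[
\frac{(K+1)T\,n_0D^2}{\delta^2(n-n_0)},
\]
which is at most $\frac12$ for large $n$. Outside this event, validity makes every simulated
answer correct, so the real and simulated runs coincide.
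\end{proof}

It suffices to bound the expected regret over the random loss sequence, since some realization
then attains the bound.

\subsection{The multi-call lower bound}

Fix integers $m\ge1$ and $J\ge7$, and let $\iota\in\{0,1\}$, with $J=7$ if $\iota=0$. Put
$k=Jm$, $A=m^2$, $\delta=1/(2m)$, $\lambda=1/200$, and
\[
W(\xi)=\frac A2\sum_{i<k}\Bigl[\xi_i-\xi_{i+1}-\frac1m\Bigr]_+^2,\qquad
H(\xi)=-\sum_{i\le m}\xi_i-\iota\sum_{i>m}\int_0^{\xi_i}\chi(s)\,ds .
\]
These functions have the properties listed in Section~\ref{sec:frame}, with $\Gamma=\sqrt{Jm}$.
Disclose the first $m$ vectors of a group at the start of its epoch, and the next one, if any
remains, at each call. This rule is valid: a term involving a coordinate that remains
undisclosed has all of its arguments in $[-\delta,\delta]$.

\begin{lemma}[Gradient of an unfinished chain]\label{lem:chain}
If the coordinates $\xi$ of $x$ in the current group satisfy $\xi_i\le1$ for all $i>(J-5)m$,
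then $\|\nabla f_t(x)\|\ge\lambda\sqrt m$.
\end{lemma}

\begin{proof}
Put $\omega_i=m^2[\xi_i-\xi_{i+1}-1/m]_+$ for $0<i<k$, $\omega_0=\omega_k=0$, and
$\phi_i=-\partial_iH(\xi)\in[0,1]$. The components of the gradient along the current group are
\begin{equation}\label{eq:flux}
\varepsilon_i=\omega_i-\omega_{i-1}-\phi_i+\lambda\xi_i .
\end{equation}
Suppose that $\|\varepsilon\|<\lambda\sqrt m$, and let $u_i=\min\{\xi_i,0\}$. Since
$\omega_i>0$ implies $u_i\ge u_{i+1}$, summation by parts gives
$\ip{\varepsilon}{u}\ge\lambda\|u\|^2$. Hence $\|u\|<\sqrt m$. Over any set of at most $7m$
indices, Cauchy--Schwarz now gives $\sum|\varepsilon_i|\le3\lambda m$ and $\sum|u_i|\le3m$.

\smallskip\noindent\emph{Case $\iota=0$.}
Here $k=7m$. Summing \eqref{eq:flux} up to $i$ gives $\omega_i\le m+6\lambda m\le2m$, so
$\xi_i-\xi_{i+1}\le3/m$. As $\xi_k\le1$, every $\xi_i$ is at most $22$. Summing \eqref{eq:flux}
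over all indices yields the contradiction $0=\omega_k\ge m-154\lambda m-3\lambda m>0$.

\smallskip\noindent\emph{Case $\iota=1$.}
Let $a$ be the last index with $\xi_a\ge3$, and let $a=0$ if there is none. Then $a+5m\le k$.
For $a\le j\le i\le a+5m$, summing \eqref{eq:flux} gives
\begin{equation}\label{eq:window}
\omega_i\ge\omega_j+\sum_{j<l\le i}\phi_l-18\lambda m .
\end{equation}
We claim that $\omega_i\ge m/2$ for $a+m\le i\le a+5m$. If $\phi_l=1$ for all
$l\in(a,a+m]$, this follows from \eqref{eq:window} with $j=a$. Otherwise some such $l$ has
$l>m$ and $\xi_l<1$. In that case $a\ge1$, and some $j\in[a,l)$ has $\xi_j-\xi_{j+1}>2/m$.
Thus $\omega_j>m$, and \eqref{eq:window} again proves the claim.

It follows that $\xi_{i+1}\le\xi_i-3/(2m)$ for $a+m\le i<a+5m$. Since $\xi_{a+m}<3$, the $m$
coordinates with $a+4m<i\le a+5m$ are below $-1$. This contradicts $\|u\|<\sqrt m$.
\end{proof}

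\begin{theorem}[Multi-call lower bound]\label{thm:lbK}
Theorem~\ref{thm:main}(b) holds for $K\ge2$, for every learner making at most $KT$ calls in
total.
\end{theorem}

\begin{proof}
Suppose first that $Jm\ge14K\ell$. At most $7KT/(Jm)$ epochs contain more than
$(J-6)m\ge Jm/7$ calls, and these epochs cover at most $T/2$ rounds. On the event of
Lemma~\ref{lem:hide}, Lemma~\ref{lem:chain} applies to $x_t$ in every other epoch.
Lemma~\ref{lem:out} and $LD\asymp m^2\sqrt{Jm}$ then give
\begin{equation}\label{eq:lbK}
\frac{\E\Reg(T)}{LD}\gtrsim\frac{T}{m^2\sqrt J}.
\end{equation}
We now match whichever term of
$\Phi_K(\Lambda)/T=h^{-1}+\rho^{1/4}(Kh)^{-1/2}+(Kh)^{-2/3}$ is largest.

If the third is largest, then $K\le(Kh)^{1/3}$. Take $\iota=0$, $J=7$ and
$m=\lceil4(Kh)^{1/3}\rceil$. Then $H$ is linear and $2K\ell\le2K+2Kh/m^2\le m$, so
\eqref{eq:lbK} gives the order $T(Kh)^{-2/3}$.

If the second is largest, then $Kh\rho^{3/2}\ge1$ and $K\le h\sqrt\rho$, which together imply
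$h\rho\ge1$. Take $\iota=1$, $m=\lceil\rho^{-1/2}\rceil$ and $J=7+\lceil14K\ell/m\rceil$. Then
\eqref{eq:curv} holds, $\ell\le2h\rho$, and $J\le36Kh\rho^{3/2}$. Hence \eqref{eq:lbK} gives
the order $T\rho^{1/4}(Kh)^{-1/2}$.

If the first is largest, use instead the unit ball, $L=1$, and
$f_t(x)=h^{-1}(\pm\ip{e_1}{x}+\frac12\|x\|^2)$ with independent uniform signs. These losses are
convex, have budget $\Lambda$, and satisfy the hypothesis of Lemma~\ref{lem:out}. The sign in
round $t$ is independent of $x_t$, so $\E\|\nabla f_t(x_t)\|\ge1/h$.
\end{proof}

\subsection{The single-call lower bound}\label{sec:lb1}

In the preceding chain, each call uncovers one direction. The next instance lets a call uncover
many directions, but only at a point where the gradient is proportionally large. A single-call
learner has to play that point.

Fix integers $m,J\ge1$. A group consists of \emph{lead} coordinates $s_1,\dots,s_J$ and
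\emph{wall} coordinates $w_{ji}$, for $j\le J$ and $i\le m$. Put $A=m^{3/2}$, $\delta=1/(8A)$,
$\lambda=1/4$, and
\[
W=\frac A2\sum_{j=1}^J\sum_{i=1}^m\Bigl[\frac{2ms_j-i}{2A}-w_{ji}\Bigr]_+^2,\qquad
H=-s_1-\sum_{j=2}^J\chi(s_{j-1})\,(4+2\arctan s_j).
\]
The linear map $(s_j,w_{j1},\dots,w_{jm})\mapsto(s_j/\sqrt m-w_{ji})_{i\le m}$ has norm
$\sqrt2$, so $W$ is $2A$-smooth. On $[-\delta,\delta]^k$ every bracket is at most
$2\delta-1/(2A)<0$. The partial derivatives of $H$ are bounded, and its Hessian is tridiagonal
with bounded entries. Section~\ref{sec:frame} therefore applies with $\Gamma\asymp\sqrt J$.

Disclose $s_1$ at the start of the epoch. At a query, let $s_j$ be the last disclosed lead
coordinate. Disclose every $w_{ji}$ with $i\le2ms_j+1$. If $s_j>\frac12$ and $j<J$, also
disclose $s_{j+1}$. Note that $s_j>\frac12$ discloses all walls of block $j$.

To check validity, consider an uninformed query. A wall of block $j$ that remains undisclosed
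has bracket less than $\delta-1/(2A)<0$. The brackets of later blocks and later groups are
negative as well. If $s_{j'}$ remains undisclosed, then $s_{j'-1}\le\frac12$, where $\chi$ and
$\chi'$ both vanish. Thus the rule is valid.

\begin{lemma}[The price of information]\label{lem:price}
Let $x$ be an uninformed query.
\begin{enumerate}
\item[(i)] If $x$ discloses $\kappa$ new walls, then $\kappa\le2\|\nabla f_t(x)\|+3$.
\item[(ii)] If a wall of the current group remains undisclosed afterwards, then
$\|\nabla f_t(x)\|\ge\frac16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $\kappa\ge1$, and let $w_{ji}$ be the first new wall. Then $2ms_j-i\ge\kappa-2$ and
$|w_{ji}|\le\delta$, so
\[
-\frac{\partial f_t}{\partial w_{ji}}\ge\frac{\kappa-2}2-A\delta-\lambda\delta
\ge\frac{\kappa-3}2 .
\]

(ii) The hypothesis implies $s_J\le\frac12$, whether or not $s_J$ was disclosed before the
query. Let $j$ now be the first index with $s_j<1$, and let $I$ be the set of $i$ for which the
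bracket indexed by $(j,i)$ is positive. Let $u$ have component $1$ along $s_j$, component
$m^{-1/2}$ along $w_{ji}$ for $i\in I$, and no other component. Then $\|u\|\le\sqrt2$, and the
derivative of $W$ along $u$ is zero. Since $w_{ji}<s_j/\sqrt m$ for $i\in I$,
\[
\ip{\nabla f_t(x)}{u}\le\frac{\partial H}{\partial s_j}+\lambda s_j\Bigl(1+\frac{|I|}m\Bigr).
\]
We always have $\partial H/\partial s_j\le0$. If $|s_j|\le1$, then
$\partial H/\partial s_j\le-1$, because either $j=1$ or $\chi(s_{j-1})=1$. The right-hand side
is therefore at most $-\frac12$ when $s_j\ge-1$, and at most $-\frac14$ when $s_j<-1$. Hence
$\|\nabla f_t(x)\|\ge1/(4\sqrt2)\ge\frac16$.
\end{proof}

\begin{theorem}[Single-call lower bound]\label{thm:lb1}
Theorem~\ref{thm:main}(b) holds for $K=1$.
\end{theorem}

\begin{proof}
Suppose that $Jm\ge6\ell$, and work on the event of Lemma~\ref{lem:hide}. Consider an epoch of
$\ell'\le\ell$ rounds, and let $Z$ be the sum of $\|\nabla f_t(x_t)\|$ over it. If a wall of
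its group is still undisclosed after its last query, Lemma~\ref{lem:price}(ii) gives
$Z\ge\ell'/6$. Otherwise Lemma~\ref{lem:price}(i) gives $6\ell\le Jm\le2Z+3\ell$, so
$Z\ge\ell$. Summing over epochs, and using Lemma~\ref{lem:out} and $LD\asymp A\sqrt J$, we get
\[
\frac{\E\Reg(T)}{LD}\gtrsim\frac{T}{m^{3/2}\sqrt J}.
\]
First take $J=1$ and $m=\lceil12h^{2/5}\rceil$. Then $H$ is linear and
$6\ell\le6+6h/m^{3/2}\le m$. This gives the order $Th^{-3/5}=T^{2/5}\Lambda^{3/5}$.

The other term of $\Phi_1$ is larger only if $\rho>h^{-3/5}$. In that case take
$m=\lceil\rho^{-2/3}\rceil$ and $J=\lceil6\ell/m\rceil\le7+6h\rho^{5/3}\le13h\rho^{5/3}$.
Condition \eqref{eq:curv} holds, and we obtain the order
$T\rho^{1/6}h^{-1/2}=\rho^{1/6}\sqrt{T\Lambda}$.
\end{proof}

\section{Methods and Guarantees}

In this section we normalize $D=1$ and $L=1/8$. The weak-convexity modulus is then
$\sigma=\rho/8$, and $\V(T)\le\Lambda$. The unit stepsize below corresponds to $1/(8L)$ in the
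original scale. The budget $\Lambda\ge1$ is treated as known until Section~\ref{sec:adapt}.

\subsection{Online Proximal-Gradient Methods with Momentum}

Both methods are built from one update. Given a state $(z_{i-1},p_{i-1})$ and a parameter
$\theta_i\in(0,1]$, put $\beta_i=1-\theta_i$ and compute
\begin{equation}\label{eq:step}
\begin{aligned}
y_i&=z_{i-1}-\frac{\beta_i}{\theta_i}\,p_{i-1},&
\hat y_i&=\Pi_\C(y_i),&
z_i&=\prox_g\bigl(y_i-\nabla f_{(i)}(\hat y_i)\bigr),\\
q_i&=y_i-z_i,&
p_i&=\beta_ip_{i-1}+\theta_iq_i .
\end{aligned}
\end{equation}
Here $f_{(i)}$ is the loss of the round in which step $i$ is executed, and $F_{(i)}$ and
$G_{(i)}$ are defined accordingly. A step uses one gradient call, at the feasible point
$\hat y_i$. Its displacement is
\[
d_i:=z_i-z_{i-1}=-p_i/\theta_i .
\]
A \emph{run} starts with step $0$, which picks any $y_0=\hat y_0\in\C$, computes $z_0$ and
$q_0$ as in \eqref{eq:step}, and sets $p_0=d_0=0$. It continues with steps $1,2,\dots$. Let
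$v_i=\sup_\C\|\nabla f_{(i)}-\nabla f_{(i-1)}\|$. Then $F_{(i)}-F_{(i-1)}$ is $v_i$-Lipschitz
on $\C$, and $\sum_iv_i\le\Lambda$.

\begin{lemma}[One step]\label{lem:step}
For $i\ge0$ we have $G_{(i)}(\hat y_i)\le2\|q_i\|$, and for all $u\in\C$,
\begin{equation}\label{eq:key}
F_{(i)}(u)\ge F_{(i)}(z_i)+\ip{q_i}{u-z_i}-\tfrac14\|q_i\|^2-\sigma\|u-z_i\|^2 .
\end{equation}
In particular, $F_{(0)}(z_0)-\min F_{(0)}\le2$.
\end{lemma}

\begin{proof}
Drop the index and write $\zeta=\nabla f(\hat y)$. Since $z\in\C$, both $\|\hat y-z\|$ and
$\|\hat y-y\|$ are at most $\|q\|$. Monotonicity in the stepsize and nonexpansivity give
\[
G(\hat y)\le\|\hat y-\prox_g(\hat y-\zeta)\|\le\|\hat y-z\|+\|y-\hat y\|\le2\|q\| .
\]
The inclusion $q-\zeta\in\partial g(z)$, weak convexity and smoothness give, respectively,
\begin{align*}
g(u)&\ge g(z)+\ip{q-\zeta}{u-z},\\
f(u)&\ge f(\hat y)+\ip{\zeta}{u-\hat y}-\sigma\|u-z\|^2-\sigma\|q\|^2,\\
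f(\hat y)&\ge f(z)-\ip{\zeta}{z-\hat y}-\tfrac1{16}\|q\|^2 .
\end{align*}
Their sum implies \eqref{eq:key}, as $\sigma\le\frac18$. The last claim follows from
$\|q_0\|\le1$ and $\|u-z_0\|\le1$.
\end{proof}

The usual energy estimate for extrapolated methods (cf.\ \cite{WCP17}) controls the averaged
vectors $p_i$.

\begin{lemma}[Energy]\label{lem:energy}
If $\theta_i\equiv\theta\in(0,1]$ and $\rho\le\theta$, then
$\sum_{i=1}^N\|p_i\|\le\sqrt{12\,\theta N\Lambda}$.
\end{lemma}

\begin{proof}
We have $d_i+q_i=(1-\theta)d_{i-1}$. Taking $u=z_{i-1}$ in \eqref{eq:key} yields
\[
F_{(i)}(z_i)-F_{(i)}(z_{i-1})
\le\tfrac12\|d_i+q_i\|^2-\bigl(\tfrac12-\sigma\bigr)\|d_i\|^2
\le\tfrac{1-\theta}2\bigl(\|d_{i-1}\|^2-\|d_i\|^2\bigr)-\tfrac\theta4\|d_i\|^2 .
\]
Passing from $F_{(i-1)}$ to $F_{(i)}$ raises the optimality gap of $z_{i-1}$ by at most $v_i$.
Summation therefore gives $\frac\theta4\sum_i\|d_i\|^2\le2+\Lambda\le3\Lambda$. Thus
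$\sum_i\|p_i\|^2\le12\theta\Lambda$, and Cauchy--Schwarz completes the proof.
\end{proof}

The regret, however, depends on the individual $q_i$. To reach them, we measure how far $p_i$
is from being a subgradient at $z_i$, much as bundle methods do with an aggregate linearization
error. Let $b_0=0$ and $b_i=\beta_i(b_{i-1}+v_i)$, and define
\[
\gamma_i=\max_{u\in\C}\Bigl\{F_{(i)}(z_i)-F_{(i)}(u)+\ip{p_i}{u-z_i}
-b_i\|u-z_i\|-2\sigma\|u-z_i\|^2\Bigr\}.
\]
The first penalty absorbs the drift, and the second absorbs the negative curvature. We have
$\gamma_i\ge0$ and $\gamma_0\le2$. With $\theta_0=\theta_1$ and $\beta_0=\beta_1$, put
\begin{align*}
\Psi_i&=\theta_i^2\gamma_i+\tfrac12\beta_i^2\|p_i\|^2,&
U_i&=\sqrt{\Psi_i}+2b_i,\\
Q_i&=\tfrac14\theta_i^2\|q_i\|^2+(\theta_{i-1}^2-\beta_i\theta_i^2)\gamma_{i-1},&
S_i&=\Psi_i+Q_i .
\end{align*}
These quantities appear only in the analysis.

\begin{lemma}[Potential inequality]\label{lem:pot}
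Suppose that $\theta_{i-1}\le\theta_i\le\frac14$ and $\beta_i\theta_i^2\le\theta_{i-1}^2$, and
let $a_i=\theta_i^2/2+5\sigma/\theta_i$. Then $\|p_i\|\le2\sqrt{S_i}$ and
\begin{equation}\label{eq:pot}
\sqrt{S_i}+2b_i\le U_{i-1}+2v_i+2a_i\|p_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_i$, $\beta=\beta_i$ and $F=F_{(i)}$.

\smallskip\noindent\textbf{Step 1: A recursion for $\gamma_i$.}
Fix $u\in\C$. The definition of $\gamma_{i-1}$ and the Lipschitz bound on $F-F_{(i-1)}$ give
\[
F(u)\ge F(z_{i-1})+\ip{p_{i-1}}{u-z_{i-1}}-\gamma_{i-1}
-(b_{i-1}+v_i)\|u-z_{i-1}\|-2\sigma\|u-z_{i-1}\|^2 .
\]
Bound $F(z_{i-1})$ from below by \eqref{eq:key}, multiply the result by $\beta$, and add
$\theta$ times \eqref{eq:key} at $u$. Since $\beta(q_i-p_{i-1})=q_i-p_i$, this gives
\begin{align*}
F(u)\ge{}&F(z_i)+\ip{p_i}{u-z_i}-\beta\gamma_{i-1}-\ip{q_i-p_i}{d_i}-\tfrac14\|q_i\|^2\\
&-b_i\|u-z_{i-1}\|-2\sigma\beta\|u-z_{i-1}\|^2-\sigma\beta\|d_i\|^2-\sigma\theta\|u-z_i\|^2 .
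\end{align*}
The triangle inequality and Young's inequality give
\[
\|u-z_{i-1}\|\le\|u-z_i\|+\|d_i\|,\qquad
\beta\|u-z_{i-1}\|^2\le\Bigl(1-\frac\theta2\Bigr)\|u-z_i\|^2+\frac2\theta\|d_i\|^2 .
\]
Substituting these bounds and maximizing over $u$, we obtain
\begin{equation}\label{eq:gamma}
\gamma_i\le\beta\gamma_{i-1}+\ip{q_i-p_i}{d_i}+\tfrac14\|q_i\|^2
+b_i\|d_i\|+\frac{5\sigma}\theta\|d_i\|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: Completing the square.}
From $d_i=-p_i/\theta$ and $\beta p_{i-1}=p_i-\theta q_i$,
\[
\theta^2\ip{q_i-p_i}{d_i}
=\tfrac12\beta^2\|p_{i-1}\|^2-\tfrac12(\beta^2-\theta^2)\|p_i\|^2-\tfrac12\theta^2\|q_i\|^2 .
\]
Multiplying \eqref{eq:gamma} by $\theta^2$ and using $\beta\le\beta_{i-1}$ therefore gives
\[
S_i\le\Psi_{i-1}+\bigl(\theta b_i+a_i\|p_i\|\bigr)\|p_i\| .
\]

\smallskip\noindent\textbf{Step 3: Taking square roots.}
Since $Q_i\ge0$ and $\beta\ge\frac34$, we have $\|p_i\|\le2\sqrt{S_i}$. For nonnegative
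numbers, $x^2\le y^2+cx$ implies $x\le y+c$. Hence
$\sqrt{S_i}\le\sqrt{\Psi_{i-1}}+2\theta b_i+2a_i\|p_i\|$. Add $2b_i$ and use
$(1+\theta)b_i\le b_{i-1}+v_i$.
\end{proof}

Inequality \eqref{eq:pot} is linear in $v_i$. This is what makes a bound on the total
variation sufficient, however the variation is spread over time.

\begin{lemma}[Cumulative bounds]\label{lem:sums}
Let $\theta_i\equiv\theta\le\frac14$, $a=\theta^2/2+5\sigma/\theta$,
$P=\sum_{i=1}^N\|p_i\|$ and $B=\Lambda+aP$. Then
\[
Y:=\sum_{i=0}^{N-1}U_i\lesssim P+\frac B\theta,\qquad
\sum_{i=1}^N\|q_i\|\lesssim P+\frac B{\theta^2}.
\]
\end{lemma}

\begin{proof}
With the convention $0/0=0$, inequality \eqref{eq:pot} gives
\[
\frac{Q_i}{2\sqrt{S_i}}\le\sqrt{S_i}-\sqrt{\Psi_i}\le U_{i-1}-U_i+2v_i+2a\|p_i\| .
\]
As $U_0\le1\le B$, summation gives $\sum_iQ_i/\sqrt{S_i}\le6B$. Inequality \eqref{eq:pot} also
gives $\sum_i\sqrt{S_i}\le Y+2B$. By Cauchy--Schwarz, $X:=\sum_{i=1}^N\sqrt{Q_i}$ satisfies
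\[
X^2\le6B(Y+2B).
\]
For constant $\theta$ we have $Q_i=\frac14\theta^2\|q_i\|^2+\theta^3\gamma_{i-1}$. Thus
$\sqrt{\Psi_{i-1}}\le\sqrt{Q_i/\theta}+\|p_{i-1}\|$. Since $\sum_ib_i\le\Lambda/\theta$,
\[
Y\le\frac X{\sqrt\theta}+P+\frac{2\Lambda}\theta\le\frac{Y+2B}2+P+\frac{5B}\theta .
\]
Hence $Y\le2P+12B/\theta$. Finally,
$\sum_i\|q_i\|\le2X/\theta\le Y+2B+6B/\theta^2$.
\end{proof}

\subsection{Multi-call Method}\label{sec:multi}

With spare calls, only selected points need a small residual. The method keeps one run with
constant momentum and periodically slows a copy of it down to produce such a point. It uses the
$K'=K-1$ free calls of each round. The call at $x_t$ is reserved for Section~\ref{sec:adapt}.

\begin{algo}[Multi-call method]\label{alg:K}
Let $\theta^*=\max\{\rho^{1/2},(\Lambda/(K'T))^{1/3}\}$. After step $0$, spend the free calls
on consecutive \emph{stages}, which may extend across rounds.
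\begin{itemize}
\item If $\theta^*>\frac15$, put $\theta=1$. A stage is one step with parameter $\theta$.
\item If $\theta^*\le\frac15$, put $m=\lfloor2/\theta^*\rfloor-8$ and $\theta=2/(m+8)$. A stage
first advances the main run by $m$ steps with parameter $\theta$. It then applies to a copy of
the state $m$ steps with parameters $\frac2{m+7},\frac2{m+6},\dots,\frac28$.
\end{itemize}
Stage $s$ outputs the point $\hat y$ of its last step and the number $r_s=\|q\|$ of that step.
Choose $x_1\in\C$ arbitrarily. Let $x_{t+1}$ be the output with the smallest $r_s$ among the
stages that end in round $t$, and let $x_{t+1}=x_t$ if there is none.
\end{algo}

\begin{theorem}[Local regret of the multi-call method]\label{thm:ubK}
For $K\ge2$, Algorithm~\ref{alg:K} satisfies $\Reg(T)\lesssim\Phi_K(\Lambda)$.
\end{theorem}

\begin{proof}
In both cases $\rho\le\theta^2$ and $\theta\le5\theta^*$, and a stage takes
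$\tau\asymp1/\theta$ calls. Let $P$ be the sum of $\|p_i\|$ over the main run.
Lemma~\ref{lem:energy} gives $P\lesssim\sqrt{\theta K'T\Lambda}$.

\smallskip\noindent\textbf{Step 1: Quality of the outputs.}
We show that the completed stages satisfy
\begin{equation}\label{eq:outputs}
\sum_sr_s\lesssim\theta P+\Lambda .
\end{equation}
If $\theta=1$, this follows from $p_i=q_i$. Otherwise fix a stage $s$. Main steps $0,\dots,sm$,
followed by the $m$ steps applied to the copy in stage $s$, form a run. Its parameters satisfy
the hypotheses of Lemma~\ref{lem:pot}, because $(j-2)(j+1)^2\le j^3$ for $j\ge8$. Inserting
$\|p_i\|\le2\sqrt{S_i}$ into \eqref{eq:pot} gives
\begin{equation}\label{eq:gron}
(1-4a_i)\bigl(\sqrt{S_i}+2b_i\bigr)\le U_{i-1}+2v_i .
\end{equation}
Here $a_i\le\theta_i^2/2+5\theta/8$, so $4a_i\le\frac34$. Since $m\theta\le2$ and
$\sum_jj^{-2}<\infty$, the sum of $a_i$ over the $2m$ steps of the stage is bounded by an
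absolute constant. So is the product of the factors $(1-4a_i)^{-1}$.

We have $U_i\le\sqrt{S_i}+2b_i$ at every step, and $r_s\le8\sqrt{S_i}$ at the last one.
Iterating \eqref{eq:gron} therefore gives
\[
r_s\lesssim U_j+V_s\qquad\text{for every main index $j$ with }(s-1)m\le j<sm,
\]
where $V_s$ is the gradient variation between main step $(s-1)m$ and the end of stage $s$. Each
change of loss is counted in at most two of the $V_s$. Average over $j$, sum over $s$, and apply
Lemma~\ref{lem:sums} with $a\lesssim\theta$. This gives
$\sum_sr_s\lesssim(P+\Lambda/\theta)/m+\Lambda$, which implies \eqref{eq:outputs}.

\smallskip\noindent\textbf{Step 2: From outputs to played points.}
By Lemma~\ref{lem:step} and \eqref{eq:stab}, the residual of output $s$ in a later round is at
most $2r_s$ plus the variation since its stage ended.

If $K'\ge2\tau$, at least $K'/(2\tau)$ stages end in every round. The smallest of their $r_s$ is
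at most their average, and the chosen output is played once. If $K'<2\tau$, each chosen output
is played for at most $3\tau/K'$ consecutive rounds, and the variations charged to different
outputs do not overlap. In this second case at most $4\tau/K'$ rounds are played before an
output is available. In either case,
\[
\Reg(T)\lesssim\frac\tau{K'}\Bigl(\sum_sr_s+\Lambda\Bigr)+\Lambda
\lesssim\sqrt{\frac{\theta T\Lambda}{K'}}+\frac\Lambda{\theta K'}+\Lambda .
\]
The first term is $O(\Phi_K(\Lambda))$ because $\theta\le5\theta^*$ and $K'\ge K/2$. The second
is at most $\Lambda$ if $\theta=1$. Otherwise $\theta\ge\theta^*$, and it is at most
$T^{1/3}(\Lambda/K')^{2/3}$.
\end{proof}

\subsection{Single-call Method}

A single-call learner plays every query point. The appropriate method is one run with constant
momentum and stronger damping than above.

\begin{algo}[Single-call method]\label{alg:1}
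Let $\theta^*=\max\{\rho^{1/3},(\Lambda/T)^{1/5}\}$. Put $\theta=\theta^*$ if
$\theta^*\le\frac15$, and $\theta=1$ otherwise. In round $t$, play $x_t=\hat y_{t-1}$ and use
$\nabla f_t(x_t)$ to complete step $t-1$ of a run with constant parameter $\theta$.
\end{algo}

\begin{theorem}[Local regret of the single-call method]\label{thm:ub1}
Algorithm~\ref{alg:1} satisfies $\Reg(T)\lesssim\Phi_1(\Lambda)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} gives $\Reg(T)\le2+2\sum_{i\ge1}\|q_i\|$, and Lemma~\ref{lem:energy} gives
$P=\sum_i\|p_i\|\lesssim\sqrt{\theta^*T\Lambda}\le\Phi_1(\Lambda)$. If $\theta=1$, then
$q_i=p_i$ for $i\ge1$ and we are done. Otherwise $\rho\le\theta^3$, so $a\le2\theta^2$, and
Lemma~\ref{lem:sums} yields
\[
\sum_{i\ge1}\|q_i\|\lesssim P+\frac\Lambda{\theta^2}\le P+T^{2/5}\Lambda^{3/5}.\qedhere
\]
\end{proof}

\begin{remark}[The plain update does not attain this rate]
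Take $\C=[0,1]$, $g=0$ on $\C$, $L=1$ and $x_1=0$. Let the loss alternate between $-x/m$ and
$x/m$ every $m$ rounds. The single-call method of \cite{H26} with unit stepsize has residual
$1/m$ in every round, while $\V(T)\le2T/m^2$. Its regret is thus at least $\sqrt{T\V(T)/2}$,
even though the losses are linear.
\end{remark}

\subsection{Unknown Variability Budget}\label{sec:adapt}

The first call of each round reveals $G_t(x_t)$. The learner therefore observes its own regret,
and the standard doubling trick removes the need to know $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) is Theorems~\ref{thm:lbK} and~\ref{thm:lb1}. For part (a), let $C_1$ be an absolute
constant valid in Theorems~\ref{thm:ubK} and~\ref{thm:ub1}. Run the appropriate algorithm, tuned
for horizon $T$, with the guess $\hat\Lambda=1$. Whenever the regret since the last restart
exceeds $C_1\Phi_K(\hat\Lambda)$, double $\hat\Lambda$ and restart in the next round.

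A segment of the loss sequence can be extended to length $T$, without adding variation, by
repeating its last loss. Hence a phase with $\hat\Lambda\ge\Lambda$ is never interrupted, and
every guess is at most $2\Lambda$. By \eqref{eq:stab}, a phase costs at most
$C_1\Phi_K(\hat\Lambda)+1$. Since $\Phi_K(\hat\Lambda)\ge1$ and
$\sqrt2\le\Phi_K(2\hat\Lambda)/\Phi_K(\hat\Lambda)\le2$, these costs sum to
$O(\Phi_K(\Lambda))$. Undoing the normalization completes the proof.
\end{proof}

\section{Conclusion}

For every number of calls per round, every curvature ratio and every budget
$1\le\Lambda\le T$, the dimension-free minimax local regret has order $LD\,\Phi_K(\Lambda)$.
The single-call rate of \cite{H26} is optimal for general nonconvex losses, but momentum
improves it when the negative curvature is small. The oracle cost of the nested method can be
reduced polynomially in all cases.

Three questions remain open. Our methods use $\rho$, and we do not know whether the same rates
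are attainable without it. The lower bounds use a dimension polynomial in $T$ and $K$, so faster
rates may exist in fixed dimension. Finally, for $\V(T)<LD$ the upper bound holds with
$\Lambda=1$, but we do not claim that it is tight there.

\end{document}
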